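# TMDP: A Tapered Mirror Detection Procedure and the Number of Signals Needed for Oracle Power in Multi-Step Mediation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A pathway with $K$ links transmits an effect only if every link is active, so its null hypothesis mixes $2^K-1$ configurations in unknown proportions. Among $J$ pathways, the most powerful rule at a given marginal false discovery rate (FDR) ranks by the local FDR, which depends on all these proportions. We determine how many discoveries this oracle must make before a procedure with finite-sample FDR control can match it. In a nonparametric mixture model that contains the four-group model, the answer at accuracy $\varepsilon$ is
$$\exp\Big\{\Theta\big(\min(K,\log J)^{1/3}\log^{2/3}(1/\varepsilon)\big)\Big\},$$
up to a factor polynomial in $K$ and $\log J$. The upper bound is attained by a tapered mirror detection procedure (TMDP). The lower bound applies to every procedure, even one that knows the alternative distributions. For the null that fewer than $r$ of $K$ components are active, the worst-case exponent is $K^{1/3}\{\min(r,K-r+1)+\log(1/\varepsilon)\}^{2/3}$.

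## 1 Introduction

Mediation, replicability and pleiotropy studies combine $K$ component tests for each of many features. Single-mediator analysis has $K=2$, while serial pathways and multi-study designs have larger $K$. FDR control in these problems involves a ranking step and a selection step, and both depend on the unknown composition of the null.

For $K=2$, JS-mixture [5] and DACT [15] estimate the null proportions. AMDP, due to Ding and Zhu [8], ranks by an estimate of the local FDR, whose oracle version they prove optimal. It counts false discoveries by adding two mirror images of the rejection region and subtracting a third, and it controls the FDR asymptotically. For general $K$, empirical Bayes methods fit the configuration probabilities [10, 19]. AdaFilter [20] and the joint mirror procedure [7] avoid this fit but are conservative. The recent MOTCON [14] uses a $K$-fold signed count for the maximum p-value, with asymptotic FDR control and minimax properties for its error estimators.

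These results do not say how many signals it takes to learn enough about the null. Removing all the bias of a mirror count multiplies its variance by up to $2^K$, which suggests an exponential cost. We show that the true cost is much smaller, but not polynomial. Our contributions are as follows.

- **Selection.** Tapered mirror weights give finite-sample FDR control and an oracle inequality under arbitrary null configurations (Theorem 1).
- **Ranking.** TMDP matches the local FDR oracle without knowing the proportions or the alternative densities (Theorem 2). For pathways with $K=J^{o(1)}$ links, $J^{o(1)}$ oracle discoveries suffice.
- **Impossibility.** The order of the exponent cannot be improved in $K$, $r$ or $\varepsilon$ (Theorems 3-4 and Corollary 1).

We use several existing ideas. Masking comes from [1, 12]. The weights adapt approximate inclusion-exclusion [11, 13], and the lower bounds use moment-matched priors, as in [4]. The exponent $K^{1/3}\log^{2/3}(1/\varepsilon)$ is known from noisy population recovery [6, 17], which concerns additive error in a probability. FDR control instead needs error relative to the number of discoveries, which can be an exponentially small fraction of $J$. Whether an FDR oracle can be mimicked was studied for an unknown univariate null in [18].

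## 2 The tapered mirror detection procedure

### 2.1 Problem setup

We observe p-values $p_{kj}$ for $k\in[K]$ and $j\in[J]$, with $J\ge2$. Let $T_j\subseteq[K]$ be the set of null components of feature $j$. Fix $r\in[K]$ and put
$$u=K-r+1,\qquad b=\min(r,u).$$
Feature $j$ is null if $|T_j|\ge u$ and is a *signal* otherwise [2]. Mediation is the case $r=K$, where $u=b=1$. Throughout, $0<\alpha\le1/2$.

**Assumption 1.** Given $(T_j)$, the p-values are independent with densities $g_{kj}$. For $x<1/2$ we have $g_{kj}(x)\ge g_{kj}(1-x)$, with equality if $k\in T_j$.

A procedure, possibly randomized, is *valid* if its FDR is at most $\alpha$ whenever Assumption 1 holds. Power will also depend on
$$\Lambda=E\,\#\{(k,j): j\text{ is a signal},\ k\notin T_j,\ p_{kj}>1/2\}.$$
Requiring $\Lambda$ to be small is a quantitative form of Assumption 2 of [8].

### 2.2 The selection step

Write $q_{kj}=\min(p_{kj},1-p_{kj})$ and $X_j=\{k:p_{kj}>1/2\}$. A *rule* $\varphi$ is a list of nonincreasing maps $\varphi_j:2^{[K]}\to\{0,1\}$, and it rejects $j$ when $\varphi_j(X_j)=1$. Its numbers of rejections, true discoveries and false discoveries are $R(\varphi)$, $S(\varphi)$ and $V(\varphi)$.

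Let $\mathcal C$ be a set of rules computed from $q=(q_{kj})$ in any way, with a deterministic bound $|\mathcal C|\le N$. For example, every region in $[0,1/2]^K$ defines such a rule. Put
$$a_j(T)=2^{-|T|}\sum_{x\subseteq T}\varphi_j(x).$$

Fix $0<\delta\le\alpha/8$ and $n=b+\lceil\log(1/\delta)\rceil$. With $\Delta$ denoting the forward difference, define the entire function $Q$ and the weights $w_i$ by
$$Q(z)=\prod_{i=1}^n\Big(1-\frac zi\Big)\left\{\frac{\sin(\pi\sqrt{z/n})}{\pi\sqrt{z/n}}\right\}^{4n},\qquad w_i=\Delta^iQ(0).\tag{1}$$
The weights equal $(-1)^i$ for $i\le n$ and eventually decay faster than any exponential. We estimate the contribution of feature $j$ to $S(\varphi)$ by
$$Z_j=\begin{cases}\displaystyle\sum_{A\subseteq X_j,\ |A|<u}2^{|A|}a_j(A)\,w_{|X_j|-|A|},&u\le r,\\[4mm]\displaystyle\varphi_j(X_j)-\sum_{|A|<r}a_j(A^c)\sum_{A\subseteq I\subseteq[K]}w_{|I|-|A|}(-1)^{|I\cap X_j|},&u>r.\end{cases}\tag{2}$$
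For mediation this is simply $Z_j=\varphi_j(\emptyset)w_{|X_j|}$. If also $K=2$, then $R-\sum_jZ_j$ is the three-mirror count of AMDP.

Let $\kappa=\min(K,\log J)$ if $u\le r$, and $\kappa=K$ otherwise. Set
$$L=n+\kappa^{1/3}n^{2/3},\qquad M=e^{C_0L},\qquad\Gamma=\frac{4M}{\delta}\log\frac{4N}{\delta},\tag{3}$$
where $C_0\ge2$ is the absolute constant of Lemma 2. TMDP consists of three steps.

1. For each $\varphi\in\mathcal C$, clip $Z_j$ to $[-M/\delta,M/\delta]$ and call the result $\bar Z_j$.
2. Compute $\underline S(\varphi)=\sum_j\bar Z_j-3\delta R(\varphi)-\Gamma$.
3. Among the rules with $\underline S(\varphi)\ge(1-\alpha+\delta)R(\varphi)$, use one that maximizes $\underline S$. If there is none, reject nothing.

**Theorem 1.** *Under Assumption 1, TMDP has FDR at most $\alpha$. Moreover, there is a random variable $D\ge0$ with $ED\le2\Lambda$ such that, with probability at least $1-\delta$, TMDP makes at least*
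$$(1-14\delta)\{S(\varphi)-D\}$$
*true discoveries, simultaneously for all $\varphi\in\mathcal C$ with $V(\varphi)+D\le(\alpha-8\delta)R(\varphi)$ and $R(\varphi)\ge2\Gamma/\delta$.*

The competing rule may thus be chosen with knowledge of the true labels. Nothing is assumed about the configurations $T_j$.

### 2.3 The ranking step

**Assumption 2.** The pairs $(T_j,p_j)$ are i.i.d. Given $T_j=T$, the components are independent, uniform for $k\in T$, and have a nonincreasing density $g_k$ for $k\notin T$. The probabilities $\pi_T=P(T_j=T)$ satisfy
$$\pi_T\propto\omega_{|T|}\prod_{k\notin T}\rho_k,\qquad\omega_l\ge0,\quad\rho_k>0,\tag{4}$$
or are a limit of such probabilities.

All of $g_k,\omega_l,\rho_k$ are unknown. Model (4) contains all independent and all exchangeable configurations, and for $K=2$ it is no restriction.

Write the density of $p_j$ as $f_0+f_1$, the parts contributed by nulls and by signals. The oracle's expected number of true discoveries is
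$$s_\alpha=\max\Big\{J\!\int\!\psi f_1:\ 0\le\psi\le1,\ \int\!\psi f_0\le\alpha\!\int\!\psi(f_0+f_1)\Big\}.$$
As in Theorem 1 of [8], it is attained by thresholding the local FDR $f_0/(f_0+f_1)$. A procedure is *$\varepsilon$-efficient* at a mixture if it makes at least $(1-\varepsilon)s_{\alpha-\varepsilon}$ true discoveries with probability at least $1-\varepsilon$.

Let $e_l$ be the elementary symmetric polynomial of degree $l$. Consider the scores
$$F(p)=\sum_{l=0}^Kc_l\,e_l\big(h_1(p_1),\dots,h_K(p_K)\big),\tag{5}$$
where $c_l\le0$ for $l<r$ and $c_l\ge0$ for $l\ge r$. Each $h_k$ is a positive nonincreasing step function with at most $B=\lceil2K\delta^{-1}\log(KJ)\rceil+2$ pieces. Let $\mathcal C^\star$ consist of the rules that reject $j$ when $F(p_j)>0$, or when $F(p_j)=0$ and $j\le j_0$, for some such $F$ and some $0\le j_0\le J$. Here $p_j$ is viewed as a function of $X_j$ given $q$. Lemma 3 shows that these are rules and supplies $N$.

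**Theorem 2.** *Let $0<\varepsilon\le\alpha/2$. TMDP with $\mathcal C^\star$ and $\delta=\varepsilon/20$ is valid. It is $\varepsilon$-efficient at every mixture satisfying Assumption 2 with*
$$s_{\alpha-\varepsilon}\ge K^4(\log J)^2e^{CL}\qquad\text{and}\qquad\Lambda\le\varepsilon^2s_{\alpha-\varepsilon}/800,$$
*where $C$ is an absolute constant.*

## 3 Lower bounds for all procedures

Call a mixture *elementary* if it satisfies Assumption 2 with every $g_k$ uniform on $[0,1/2]$, and has at most $4^K$ features. Such a mixture has $\Lambda=0$.

**Theorem 3.** *For each $\gamma\in(0,1/2)$ there are $c,K_0>0$ with the following property. For all $K\ge K_0$ and $r\in[K]$, there are an elementary mixture and a number $s$ with*
$$s_\gamma\ge s\ge\exp(cK^{1/3}b^{2/3}),$$
*under which every valid procedure satisfies $P(R\ge\gamma s)\le\alpha+\gamma$. For mediation, even $P(R>0)\le\alpha+\gamma$.*

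So the oracle can find superpolynomially many pathways at a very small FDR, while every valid procedure usually finds none.

**Theorem 4.** *For each $\alpha$ there is $c>0$ such that, for all $r\in[K]$ and $e^{-cK}\le\varepsilon\le c$, there is an elementary mixture with*
$$s_{\alpha-\varepsilon}\ge\exp\{cK^{1/3}\log^{2/3}(1/\varepsilon)\}$$
*at which no valid procedure is $\varepsilon$-efficient.*

Now consider all mixtures that satisfy Assumption 2, have $\Lambda=0$ and have at most $J$ features. Let $s^\star$ be the infimum of the $s$ for which some valid procedure is $\varepsilon$-efficient at each of them with $s_{\alpha-\varepsilon}\ge s$.

**Corollary 1.** *Put $\ell=\log(1/\varepsilon)$. The following hold with constants $c,C>0$ depending only on $\alpha$.*

*(i) For mediation, with $\kappa=\min(K,\log J)$ and $e^{-c\kappa}\le\varepsilon\le c$,*
$$c\,\kappa^{1/3}\ell^{2/3}\le\log s^\star\le C\kappa^{1/3}\ell^{2/3}+4\log K+2\log\log J.$$

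*(ii) For every $r$, with $J\ge4^K$ and $e^{-cK}\le\varepsilon\le c$,*
$$cK^{1/3}(b+\ell)^{2/3}\le\log s^\star\le CK^{1/3}(b+\ell)^{2/3}+2\log\log J.$$

*(iii) For mediation, let $s\to\infty$ with $K\log J=s^{o(1)}$. Efficiency with $\varepsilon\to0$ is attainable uniformly over these mixtures with $s_{\alpha-\varepsilon}\ge s$ if and only if*
$$\min(K,\log J)=o(\log^3s).$$

## 4 Discussion

At fixed accuracy, requiring all $K$ components to be active costs $\exp\{\Theta(K^{1/3})\}$ signals in the worst case, and so does requiring at least two. Requiring a majority costs $\exp\{\Theta(K)\}$.

The results have four limitations. The constants in the upper and lower exponents do not match. The search over $\mathcal C^\star$ is not claimed to run in polynomial time. The ranking guarantee uses the structure (4), although validity and Theorem 1 do not. Finally, dependent p-values are not covered.

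# Appendix

## A Selection of the tuning constants

The order $n$ balances a relative bias of at most $e^{-n}$ against the variance factor $M$. Our bound on $M$ is not numerically sharp. The proof of Theorem 1 uses only the moment inequalities (A.2), so any weights and any $M\ge4$ satisfying them may be substituted. For mediation with $K=2$, one may take $M=4$.

## B Comparison with existing methods

Consider mediation and a general estimator $\varphi_j(\emptyset)w_{|X_j|}$ with $w_0=1$. Take a feature with $k\ge1$ null components whose other p-values lie below $1/2$. Relative to its rejection probability, it adds $1-\sum_i\binom kiw_i$ to the expected count of false discoveries. On the same scale, its second moment is $\sum_i\binom kiw_i^2$.

| Weights | Count (target 1) | Second moment |
|---|---|---|
| $(1,-1,0,\dots)$, joint mirror [7] | $k$ | $k+1$ |
| $(-1)^i$, AMDP [8] and MOTCON [14] at cutoff $1/2$ | $1$ | $2^k$ |
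| (1), TMDP | $1\pm\delta$ | $\exp\{O(n+k^{1/3}n^{2/3})\}$ |

At cutoff $t$, the factor for MOTCON is $(1-t)^{-k}$, which is harmless when $tK$ is small. Tapering therefore matters when many components each carry modest evidence. The joint mirror procedure tolerates conservative nulls and some dependence within a feature, which Assumption 1 excludes.

## C Proofs

### C.1 Proof of Theorem 1

#### C.1.1 The tapered weights

Put $G_k=\exp\{219(n+k^{1/3}n^{2/3})\}$.

**Lemma 1.** *We have $Q(0)=1$ and $Q(1)=\dots=Q(n)=0$. For integers $k\ge b$,*
$$\sum_{m<b}\binom km|Q(k-m)|\le\delta.\tag{A.1}$$
*For integers $k,m\ge0$, each of $\sum_i\binom ki\{\Delta^iQ(m)\}^2$, $\sum_{i<b}\binom ki$ and $2^b$ is at most $G_k$.*

*Proof of Lemma 1.* The values at $0,\dots,n$ follow from (1). A nonzero term in (A.1) has $y=k-m>n$, and it is at most
$$\binom{y+n}{n}\binom{y-1}{n}\Big(\frac n{\pi^2y}\Big)^{2n}\le\Big(\frac{2e^2}{\pi^4}\Big)^n\le6^{-n}.$$
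Since $n6^{-n}\le e^{-n}\le\delta$, this proves (A.1).

For complex arguments, use $|\sin\zeta/\zeta|\le e^{|\operatorname{Im}\zeta|}\min(1,|\zeta|^{-1})$ and $\prod_{i\le n}|1-z/i|\le e^n(1+|z|/n)^n$. As $e(1+\pi^{-2})<3$, we get
$$|Q(z)|\le3^n\exp\big(4\pi\sqrt n\,|\operatorname{Im}\sqrt z|\big).$$
For real $x\ge0$,
$$|\operatorname{Im}\sqrt{x+z}|^2=\tfrac12\{|x+z|-\operatorname{Re}(x+z)\}\le|z|.$$
Let $0<t\le1$ and $i\ge1$. Cauchy's inequality on the circle of radius $ei/t$ about $x$ gives
$$|Q^{(i)}(x)|\le(t/e)^i\,3^n\exp\big(4\pi\sqrt{eni/t}\big)\le t^ie^{109n/t},$$
because $4\pi\sqrt{eni/t}\le i+4\pi^2en/t$. The final bound also holds for $i=0$.

The difference $\Delta^iQ(m)$ is an average of $Q^{(i)}$ over $[m,m+i]$. Hence
$$\sum_i\binom ki\{\Delta^iQ(m)\}^2\le e^{218n/t+kt^2}.$$
Also $\sum_{i<b}\binom ki\le t^{-2n}(1+t^2)^k\le e^{2n/t+kt^2}$. Taking $t=\min\{1,(n/k)^{1/3}\}$ completes the proof. □

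**Lemma 2.** *There is an absolute $C_0\ge2$ such that, for every rule and every $T$, if $X_j$ is a uniformly random subset of $T$, then*
$$\big|EZ_j-a_j(T)\mathbb I(|T|<u)\big|\le\delta a_j(T),\qquad EZ_j^2\le M\{a_j(T)+1/J\}.\tag{A.2}$$

*Proof of Lemma 2.* We drop the index $j$. The function $a(T)$ is nonincreasing because $\varphi$ is, and $2^{|T|}a(T)$ is nondecreasing because $\varphi\ge0$. We use Newton's formula $\sum_l\binom mlw_{i+l}=\Delta^iQ(m)$ and consider two cases.

**Case 1** $u\le r$. Let $k=|T|$. Then $Z=\sum_AZ_A$ over $A\subseteq T$ with $|A|<u$, where
$$Z_A=2^{|A|}a(A)\,w_{|X|-|A|}\,\mathbb I(A\subseteq X),\qquad EZ_A=2^{|A|-k}a(A)\,Q(k-|A|).$$
If $k<u$, only $A=T$ contributes to the mean, and $EZ=a(T)$. If $k\ge u$, then $2^{|A|-k}a(A)\le a(T)$ and (A.1) give $|EZ|\le\delta a(T)$.

Next,
$$EZ_A^2=2^{2|A|-k}a(A)^2\sum_i\binom{k-|A|}iw_i^2\le G_k\min\{2^ba(T),\,4^b2^{-k}\}.$$
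There are at most $G_k$ sets $A$, so Minkowski's inequality gives
$$EZ^2\le G_k^5\min\{a(T),2^{-k}\}.$$
If $k\le2\log_2J$, then $k\le3\kappa$ and $G_k^5\le e^{O(L)}$. Otherwise $G_k^52^{-k}\le G_k^52^{-k/2}/J\le e^{O(n)}/J$, by maximizing the exponent over $k/n$.

**Case 2** $u>r$. Put $\xi^I=(-1)^{|I\cap X|}$. The variables $\xi^I$, $I\subseteq T$, are orthonormal, and $\xi^I=1$ for $I\subseteq T^c$. By Newton's formula, $Z=\varphi(X)-\sum_{|A|<r}Z_A$ with
$$Z_A=a(A^c)\,\xi^A\sum_{I\subseteq T\setminus A}\Delta^{|I|}Q(|T^c\setminus A|)\,\xi^I.$$
Thus $EZ_A=a(A^c)Q(|T^c|-|A|)$ if $A\subseteq T^c$, and $EZ_A=0$ otherwise. If $|T^c|<r$, these means sum to $a(T)$, so $EZ=0$. If $|T^c|\ge r$, then $a(A^c)\le a(T)$ and (A.1) give $|EZ-a(T)|\le\delta a(T)$.

For every $A$ with $|A|<r$,
$$a(A^c)^2\le a(T\setminus A)\le2^ba(T).$$
Orthonormality and Lemma 1 give $EZ_A^2\le G_K^2a(T)$. Minkowski's inequality then gives $EZ^2\le4G_K^4a(T)$. □

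#### C.1.2 Proof of Theorem 1

Condition on $(T_j)$ and $q$. The events $k\in X_j$ are independent, with probabilities
$$\beta_{kj}=\frac{g_{kj}(1-q_{kj})}{g_{kj}(q_{kj})+g_{kj}(1-q_{kj})}\le\frac12,$$
and $\beta_{kj}=1/2$ for $k\in T_j$. On an enlarged probability space, we may therefore generate $X_j$ in two stages. First put each $k$ in a set $\tilde T_j$ independently with probability $2\beta_{kj}$. Then take $X_j$ to be a uniformly random subset of $\tilde T_j$. Note that $\tilde T_j\supseteq T_j$.

Define
$$D=\#\{j:|T_j|<u\le|\tilde T_j|\},\qquad\tilde S(\varphi)=\sum_j\varphi_j(X_j)\mathbb I(|\tilde T_j|<u).$$
Then $S-D\le\tilde S\le S$, and a union bound gives $ED\le2\Lambda$.

Now condition also on $(\tilde T_j)$. The set $\mathcal C$ is fixed and the $X_j$ are independent. For one rule and one choice of sign, let
$$Y_j=\pm\{\bar Z_j-\varphi_j(X_j)\mathbb I(|\tilde T_j|<u)\}-3\delta\varphi_j(X_j),\qquad a=a_j(\tilde T_j).$$
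Clipping changes the mean of $Z_j$ by at most $(\delta/M)EZ_j^2$. Also $|Y_j|\le|\bar Z_j|+2\varphi_j(X_j)$ and $M\ge4$. Lemma 2 therefore gives
$$EY_j\le-\delta a+\delta/J,\qquad EY_j^2\le4M(a+1/J),\qquad|Y_j|\le4M/\delta.$$
Take $\tau=\delta/(4M)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we get $Ee^{\tau Y_j}\le1+2\tau\delta/J$. Consequently,
$$P\Big(\sum_jY_j>\Gamma\Big)\le2e^{-\tau\Gamma}=\frac{\delta}{2N}.$$
By a union bound, with probability at least $1-\delta$,
$$S-D-6\delta R-2\Gamma\le\underline S\le S\qquad\text{for all }\varphi\in\mathcal C.\tag{A.3}$$

On (A.3), the selected rule has $V\le(\alpha-\delta)R$. Hence the FDR is at most $(\alpha-\delta)+\delta=\alpha$.

If $\varphi$ meets the two conditions of the theorem, then on (A.3),
$$\underline S(\varphi)\ge S(\varphi)-D-7\delta R(\varphi)\ge(1-\alpha+\delta)R(\varphi).$$
So $\varphi$ is eligible in Step 3, and the selected rule makes at least $\underline S(\varphi)$ true discoveries. The claim follows because $R(\varphi)\le2\{S(\varphi)-D\}$. □

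### C.2 Proof of Theorem 2

**Lemma 3.** *The members of $\mathcal C^\star$ are rules, and one may take $\log N=O\{K^4(\log J)^2/\delta\}$.*

*Proof of Lemma 3.* Single out one positive argument $y$ and write $e_l=e'_l+ye'_{l-1}$. The derivative of $e_{l+1}/e_l$ in $y$ has the sign of $(e'_l)^2-e'_{l-1}e'_{l+1}$, which is nonnegative by Newton's inequalities. The signs of the $c_l$ then make $F/e_r$ nondecreasing in each $h_k(p_k)$. So the sign of $F$ is nonincreasing in $X_j$.

Given $q$, each $h_k$ is evaluated at no more than $2J$ points. These can be split into $B$ consecutive groups in at most $(2J+1)^B$ ways. Given the splits and $j_0$, a rule is determined by the signs of $m=J2^K$ polynomials, of degree at most $d=K+1$, in $\nu=KB+K+1$ real variables.

By Warren's theorem [21], in the form allowing zero signs [9], such polynomials have at most $(8edm)^\nu$ sign vectors. Hence $\log N=O\{KB(K+\log J)\}$, which implies the claim. □

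*Proof of Theorem 2.* Validity follows from Theorem 1 and Lemma 3. Let $\psi$ attain $s=s_{\alpha-\varepsilon}$, and put $v=J\int\psi f_0\le s$. For $C$ large, the hypothesis and Lemma 3 imply $s\ge4/\delta^3$ and $s\ge4\Gamma/\delta$. We construct a member of $\mathcal C^\star$ that nearly reproduces $(s,v)$.

For each $k$, partition $[0,1]$ into at most $B$ intervals. The top bin is $\{g_k>KJ\}$, the bottom bin is $\{g_k<1/(KJ)\}$, and on each other bin $g_k$ varies by a factor of at most $e^{\delta/K}$. Obtain $p'$ by redrawing each $p_k$ within its bin, with density proportional to $g_k$ in the top bin and uniformly elsewhere.

Given $T$, consider the event that a null component lies in its top bin or a non-null component lies in its bottom bin. It has probability at most $1/J$, for both $p$ and $p'$. Off this event, their densities agree within a factor $e^{\delta}$. Thus $\bar\psi=E\{\psi(p')\mid p\}$ depends only on the bins, and its expected true and false counts are within $2\delta s+1$ of $s$ and $v$.

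Replacing each $g_k$ by its bin averages leaves the joint law of $T$ and the bins unchanged. Perturb this law by at most $1/J$ in total variation, so that (4) holds with all $\omega_l>0$ and the step densities $\bar g_k$ are positive and nonincreasing. In the perturbed model, up to a common factor,
$$f_1=\sum_{l\ge r}\omega_{K-l}\,e_l(y),\qquad f_0=\sum_{l<r}\omega_{K-l}\,e_l(y),\qquad y_k=\rho_k\bar g_k(p_k).$$

By the Neyman-Pearson lemma, some test based on the sign of $f_1-\zeta f_0$, with $\zeta>0$, has the same expected true count as $\bar\psi$ and no larger false count. Its score has the form (5). If it rejects ties with probability $\theta$, we instead reject them for $j\le\lceil\theta J\rceil$. This defines $\varphi\in\mathcal C^\star$.

Perturbing, rounding and undoing the perturbation each change the expected counts by at most one. Since $4\le\delta s$, in the original model
$$|ES(\varphi)-s|\le3\delta s,\qquad EV(\varphi)\le v+3\delta s.$$
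Both counts are sums of independent indicators, with variance at most $2s$. Also $ED\le\delta^2s$. By the inequalities of Chebyshev and Markov, with probability at least $1-3\delta$,
$$S(\varphi)-D\ge(1-5\delta)s,\qquad V(\varphi)+D\le v+5\delta s.$$
On this event $R(\varphi)\ge s/2\ge2\Gamma/\delta$, and
$$\frac{V(\varphi)+D}{R(\varphi)}\le\frac{v+5\delta s}{v+s}\le\alpha-15\delta.$$
Theorem 1 now gives at least $(1-14\delta)(1-5\delta)s\ge(1-\varepsilon)s$ true discoveries, with probability at least $1-4\delta$. □

### C.3 Proofs of Theorems 3-4

#### C.3.1 Indistinguishable mixtures

We use two published degree bounds for real polynomials $P$.

- **Nayak and Wu** [16, Theorem 1.1, after an affine rescaling]. Let $1\le b\le m/2$. If $|P|\le1$ on $\{0,\dots,m\}$ and $|P(b)-P(b-1)|\ge\eta$, then $\deg P\ge c_\eta\sqrt{bm}$, where $c_\eta>0$ depends only on $\eta$.
- **Buhrman et al.** [3]; see also [22, Theorem 1]. Let $2^{-m}\le\beta\le1/3$. If $|P(k)-\mathbb I(k=0)|\le\beta$ on $\{0,\dots,m\}$, then $\deg P\ge c_0\sqrt{m\log(1/\beta)}$, where $c_0>0$ is absolute.

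Call two distributions on $\{0,\dots,m\}$ *$d$-matched* if their moments of all orders below $d$ agree.

**Lemma 4.** *Under the respective conditions above, with $0<\eta<1$, there are an integer $d\le m$ and $d$-matched distributions $\mu^-,\mu^+$ such that*

*(i) $d\ge c_\eta\sqrt{bm}$, $\ \mu^-_{b-1}\ge1-\eta$ and $\mu^+_b\ge1-\eta$; or, respectively,*

*(ii) $d\ge c_0\sqrt{m\log(1/\beta)}$ and $\mu^-_0-\mu^+_0\ge2\beta$.*

*Proof of Lemma 4.* In each part, let $d$ be the least degree of a polynomial with the stated property, so $1\le d\le m$.

For (i), the functional $P\mapsto P(b)-P(b-1)$ has norm at most $\eta$ on polynomials of degree below $d$, in the supremum norm on the grid. By the Hahn-Banach theorem it is represented by a signed measure $\sigma$ with $\|\sigma\|_1\le\eta$ and total mass zero. Add a unit mass at $b-1$ to $\sigma_+$, add a unit mass at $b$ to $\sigma_-$, and normalize both.

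For (ii), duality gives a signed measure $\sigma$ that annihilates these polynomials, with $\|\sigma\|_1=1$ and $\sigma(\{0\})>\beta$. Take $\mu^-=2\sigma_+$ and $\mu^+=2\sigma_-$. □

Both degree bounds read $d\ge c_1\sqrt{my}$, with $y=b$ or $y=\log(1/\beta)$. Choose
$$m=\lfloor c_2K^{2/3}y^{1/3}\rfloor,\qquad c_2=\min\{1/2,(c_1/e^2)^{2/3}\}.$$
There are $c_3,c_4>0$, depending only on $c_1$, such that $1\le y\le c_3K$ implies
$$2y\le m\le K/2,\qquad d\ge e^2m^2/K,\qquad d\ge c_4K^{1/3}y^{2/3}.\tag{A.4}$$
In particular, Lemma 4 applies.

Put $s=\lceil e^{d/2}\rceil\le2^K$, and suppose $2^{-K/2}\le\eta/2$. For a distribution $\mu$ on $\{0,\dots,m\}$, define two elementary mixtures. In each, $T$ is uniform given its size.

- **Model I$(\mu)$** has $J=2^Ks$. For $k\le m$, $P(|T|=k)=2^{k-K}\mu_k/\eta$. The remaining probability $\pi_\star\ge1-2^{-K/2}/\eta\ge1/2$ is placed on $T=[K]$.
- **Model II$(\mu)$**, defined when $\mu_0\ge\eta$, has $J=2s$ and $K-|T|\sim\mu$.

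In both models $q$ is uniform and independent of $(T,X)$, so only $X$ carries information. Put $\phi_i(\mu)=\sum_k\mu_k\binom ki/\binom Ki$. The densities of $X$ relative to the uniform law on $2^{[K]}$ are
$$f^{\rm I}(x)=\pi_\star+\frac1\eta\sum_k\mu_k\frac{\binom k{|x|}}{\binom K{|x|}},\qquad f^{\rm II}(x)=\sum_{A\subseteq[K]}\phi_{|A|}(\mu)(-1)^{|A\cap x|}.\tag{A.5}$$
The $k$th term of $f^{\rm I}$ is the contribution of $|T|=k$. The formula for $f^{\rm II}$ follows by expanding $\prod_{k\notin T}\{1+(-1)^{\mathbb I(k\in x)}\}$.

**Lemma 5.** *If $\mu^0,\mu^1$ are $d$-matched and (A.4) holds, then in either model the two laws of the full data are within $2e^{-d/4}/\eta$ in total variation.*

*Proof of Lemma 5.* Since $\binom mi/\binom Ki\le(m/K)^i$ and $\binom mi\le(em/i)^i$,
$$\Sigma:=\sum_i\binom Ki\{\phi_i(\mu^0)-\phi_i(\mu^1)\}^2\le\sum_{i=d}^m\frac{\binom mi^2}{\binom Ki}\le\sum_{i\ge d}\Big(\frac{em^2}{iK}\Big)^i\le2e^{-d}.$$

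In Model I, the difference of the two densities is $\eta^{-1}\{\phi_{|x|}(\mu^0)-\phi_{|x|}(\mu^1)\}$ minus its uniform mean. As $f^{\rm I}\ge1/2$, the chi-square divergence for one feature is at most $2^{1-K}\Sigma/\eta^2$.

In Model II, $f^{\rm II}\ge\mu_0\ge\eta$, and Parseval's identity bounds this divergence by $\Sigma/\eta$.

In both models the Kullback-Leibler divergence of the full data is thus at most $4se^{-d}/\eta^2\le8e^{-d/2}/\eta^2$. Pinsker's inequality completes the proof. □

We need two further observations.

*Posterior bound.* Suppose the posterior null probability is at least $\theta$ at every point. Conditioning on the data gives $\mathrm{FDR}\ge\theta P(R>0)$. So every valid procedure has
$$P(R>0)\le\alpha/\theta.\tag{A.6}$$

*Padding.* We may append a component that is always null, raising $K$ and $u$ by one. We may also append one that is always non-null, raising $K$ and $r$ by one. These are the limits $\rho_k\to0$ and $\rho_k\to\infty$ in (4). The new p-values are independent noise, so the labels and the oracle are unchanged. The arguments below allow randomized procedures and use validity only at the two mixtures constructed. Their conclusions therefore survive padding.

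#### C.3.2 Proof of Theorem 3

Take $\eta=\gamma^2/8$ in Lemma 4(i), and decrease $c_3$ so that $c_3\le\eta/2$. For large $K$, the distance in Lemma 5 is at most $\gamma/2$. We consider three cases.

**Case 1** $u\le c_3K$, which includes mediation. Let $P_0={\rm I}(\mu^-)$ and $P_1={\rm I}(\mu^+)$.

Under $P_0$, at $x=\emptyset$, the signal part of (A.5) is at least $(1-\eta)/\eta$, the null part is at most $2$, and the total is at least $1/\eta$. Rejecting on $X=\emptyset$ therefore shows that $s_\gamma\ge s$.

Under $P_1$, the signal part at $x$ is at most $(u/K)^{|x|}$. The total density is at least $1/\eta$ at $\emptyset$ and at least $1/2$ elsewhere. So the posterior signal probability never exceeds $\eta$. By (A.6) and Lemma 5,
$$P_0(R>0)\le\alpha/(1-\eta)+\gamma/2\le\alpha+\gamma.$$

**Case 2** $r\le c_3K$. Mix each of $\mu^+$ and $\mu^-$ with a point mass at zero of weight $\eta$. Let $P_0$ and $P_1$, respectively, be the resulting instances of Model II.

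Under $P_0$ the null proportion is at most $2\eta$, so rejecting everything gives $s_\gamma\ge s$.

Under $P_1$ the number $W$ of signals has mean at most $2\eta s$. The false discovery proportion is at least $\mathbb I(R\ge\gamma s)-W/(\gamma s)$. Hence
$$P_0(R\ge\gamma s)\le\alpha+2\eta/\gamma+\gamma/2\le\alpha+\gamma.$$

**Case 3** $b>c_3K$. Apply Case 1 with $u'=\lfloor c_3r\rfloor<u$ and $K'=r+u'-1$. Both are at least a constant multiple of $K$, so $\log s\ge cK$. Then pad with $u-u'$ null components. □

#### C.3.3 Proof of Theorem 4

By padding from $\max(r,u)\ge K/2$ components, it suffices to treat $u=1$ and $r=1$. Apply Lemma 4(ii) with $\eta=\alpha/4$ and $\beta=24\varepsilon/\alpha$, so that
$$\eta(\mu^-_0-\mu^+_0)\ge12\varepsilon.$$
For $c$ small enough, $y=\log(1/\beta)$ lies between $\ell/2$ and $\ell$, where $\ell=\log(1/\varepsilon)$. Moreover (A.4) holds, $d\ge8\ell$, $e^{-K/8}\le\varepsilon$ and $2\varepsilon\le\eta$. The distance in Lemma 5 is then at most $\varepsilon$.

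Below, $\lambda$ is a measure on $\{0,1\}$ of mass $1-\eta$. By choosing it, we can give $\eta\mu^\pm+\lambda$ any mass at zero in $[\eta,1-\eta]$.

**Case 1** $u=1$. Let $P_0,P_1$ be Model I for $\mu^0=\eta\mu^-+\lambda$ and $\mu^1=\eta\mu^++\lambda$, with $\mu^0_0=(1+\eta)(1-\alpha+\varepsilon)$.

The posterior signal probability is zero unless $X=\emptyset$. There it equals $\mu_0/(1+\eta\pi_\star)$, and $\eta-\varepsilon\le\eta\pi_\star\le\eta$. Under $P_0$ it is at least $1-\alpha+\varepsilon$, so $s_{\alpha-\varepsilon}\ge s$. Under $P_1$ it is at most
$$\frac{\mu^0_0-12\varepsilon}{1+\eta-\varepsilon}\le1-\alpha-2\varepsilon.$$
By (A.6), $P_1(R=0)\ge2\varepsilon/(\alpha+2\varepsilon)>2\varepsilon$. Hence $P_0(R=0)>\varepsilon$, which rules out $\varepsilon$-efficiency.

**Case 2** $r=1$. Let $P_0,P_1$ be Model II for $\mu^0=\eta\mu^++\lambda$ and $\mu^1=\eta\mu^-+\lambda$, with $\mu^0_0=\alpha-\varepsilon$. Then $\mu^1_0\ge\alpha+11\varepsilon$ and $\mu^0_1\ge1-\eta-\alpha\ge3/8$.

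Under $P_0$ the oracle rejects everything, so $s_{\alpha-\varepsilon}=J(1-\alpha+\varepsilon)\ge s$. An $\varepsilon$-efficient procedure therefore misses at most $2\varepsilon J$ signals in expectation.

If $|x|\le3K/4$, the signal density is at least $2\mu^0_1(K-|x|)/K\ge3/16$ and the null density is at most $1/2$. The posterior odds of a null are then at most $3$. A null has $|X|>3K/4$ with probability at most $e^{-K/8}\le\varepsilon$, by Hoeffding's inequality. So at most $7\varepsilon J$ nulls are left unrejected in expectation.

Thus $E_0(1-R/J)\le9\varepsilon$, and Lemma 5 gives $E_1(1-R/J)\le10\varepsilon$. Under $P_1$,
$$\mathrm{FDR}\ge E_1V/J\ge\mu^1_0-10\varepsilon>\alpha,$$
so the procedure is not valid. □

### C.4 Proof of Corollary 1

The upper bounds in (i) and (ii) follow from Theorem 2, since $n=O(\kappa)$ in (i) and $n=O(K)$ in (ii).

For the lower bound in (i), apply Theorem 4 with $K'=\min(K,\lfloor\log_4J\rfloor)\ge\kappa/2$ components. The mixture has at most $J$ features. Pad it with non-null components.

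For the lower bound in (ii), Theorem 3 with $\gamma=\alpha/2$ gives a mixture with $s_{\alpha-\varepsilon}\ge s$ at which every valid procedure has $P(R\ge s/4)\le3/4$. This excludes $\varepsilon$-efficiency. The larger of the bounds from Theorems 3 and 4 has the stated order.

For (iii), if $\kappa=o(\log^3s)$, let $\varepsilon\to0$ slowly enough that $L=o(\log s)$ and apply Theorem 2. Otherwise $\log s=O(\kappa^{1/3})$ along a subsequence. Then (i) excludes efficiency for some small fixed $\varepsilon$, and hence for every smaller one. □
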